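# A maximum principle proof of the weak KAM theorem for action minimizing random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of Soga's weak KAM theorem for controlled random walks on a grid in $\mathbb T^d$. As in the original, the Lagrangian is Tonelli, time-periodic and satisfies $|L_{x^j}|\le\alpha(1+|L|)$, and the ratio $\tau/h$ of the time step to the space step is below a mesh-independent constant. The proof uses Banach's fixed point theorem and a one-step maximum principle. It needs neither a lower bound on $\tau/h$ nor smallness of $h$. It also shows, in every dimension, that the discrete weak KAM solution is unique up to constants.

## 1 Introduction

This paper proves the existence of time-periodic solutions of a Hamilton–Jacobi equation on a grid without passing through the continuum problem.

### 1.1 Weak KAM theorem for random walks

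Soga [14] considers a walk that jumps by $\pm he_i$ in each time step $\tau$. A controller chooses its mean velocity $\zeta$ and pays $L(x,t,\zeta)-c\cdot\zeta$ per unit time. The associated Hamilton–Jacobi equation is the Lax–Friedrichs scheme
$$v^{k+1}=Mv^k-\tau H(\cdot,t_k,c+Dv^k),\tag{1.1}$$
where $M$ is the average over nearest neighbours, $D$ is the centred difference and $H$ is the Legendre transform of $L$. The weak KAM theorem [14, Theorem 3.1] states that exactly one constant $\bar H_\delta(c)$ makes $v^k+t_k\bar H_\delta(c)$ time-periodic for some $v^0$ with $|Dv^0|_\infty\le r$. Here $r$ is large, $\tau/h$ is small, and both thresholds are independent of the mesh $\delta=(h,\tau)$.

The difficulty is that the walk can only realize velocities of size $O(h/\tau)$. Thus (1.1) describes the control problem only while $Dv^k$ stays bounded, and the bound must be uniform in time and in the mesh. The proof in [14] obtains it from four ingredients: the finite-time theory of [13], a discrete semiconcavity estimate, an $O(\sqrt h)$ error estimate against viscosity solutions, and compactness of Euler–Lagrange minimizers. Brouwer's theorem is then applied.

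We use none of these. Our argument has three steps.

1. Halve the range of the controls. Every jump then has probability at least $1/(4d)$, so the time-1 map is a contraction modulo constants and has a fixed point.
2. Apply the maximum principle to a difference quotient of $v$ minus a multiple of $v$. For the periodic solution with $\min v=0$, this gives $|Dv|\lesssim 1+v$, which bounds first $v$ and then $Dv$.
3. The bounds do not depend on the mesh, so the restriction on the controls is inactive when $\tau/h$ is small.

Section 2 contains the two lemmas we need, and Subsection 3.1 completes the proof. The remaining parts are consequences and complements: invariance of the set $\{|Dv|_\infty\le r\}$ when $h^2/\tau$ is small, the Mather measure, the scaling limit of $\bar H_\delta$ and of the solutions, and the autonomous case. We do not revisit the other results of [14], such as the convergence of derivatives and of sample paths.

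### 1.2 Related literature

Weak KAM theory is due to Fathi [7] and builds on Mather's minimizing measures [10]. For (1.1) with $d=1$, Nishida–Soga [11] and Soga [12] construct periodic solutions and prove their uniqueness up to constants. For $d\ge2$, Soga [14] leaves uniqueness open. He also asks whether the Mather set projects onto the whole grid. Theorems 3.1 and 3.4 answer both questions affirmatively.

We know of no proof of the theorem in general dimension other than [14]. Averboukh [1] and Camilli–Mendico [4] prove weak KAM theorems for different discretizations of autonomous Lagrangians, where the equation is stationary.

Our two main ideas have earlier forms. Contraction of the oscillation is Doeblin's argument, which is standard for Markov decision processes; see White [15]. The gradient estimate is a lattice version of Bernstein's method. Its closest model is the logarithmic estimate of Barles–Souganidis [3] for time-periodic viscous equations, in the form given by Guerra–Sánchez-Morgado [8, Lemma 10]. From there we take the idea that $|Dv|\lesssim1+v$ already bounds $v$. Using one control at two neighbouring points is the device behind Soga's finite-time bound [13].

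On the lattice two further obstacles appear. The difference quotient being estimated is not the one that determines the control, and for $d\ge2$ the kernel of $D$ contains nonconstant functions. The lower bound on the jump probabilities removes both.

## 2 Controlled walk and Lax–Oleinik type operator on grid

Our hypotheses on $L$ are those of [14]:

- **(L1)** $L:\mathbb T^d\times\mathbb T\times\mathbb R^d\to\mathbb R$ is $C^2$.
- **(L2)** $L_{\zeta\zeta}$ is positive definite.
- **(L3)** $L(x,t,\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$, uniformly in $(x,t)$.
- **(L4)** $|L_{x^j}|\le\alpha(1+|L|)$ for some $\alpha>0$ and all $j$.

The supremum $H(x,t,p)=\sup_\zeta\{p\cdot\zeta-L(x,t,\zeta)\}$ is then $C^2$ and is attained only at $\zeta=H_p(x,t,p)$. The parameter $c$ ranges over a compact set $P\subset\mathbb R^d$, and $L^{(c)}=L-c\cdot\zeta$.

### 2.1 Grid, walk and scheme

Let $h=1/(2N)$ and $\tau=1/(2K)$ with $N,K\in\mathbb N$. Put $\delta=(h,\tau)$, $\lambda=\tau/h$, $t_k=k\tau$, $B=\{\pm e_1,\dots,\pm e_d\}$ and
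$$G^k=\{hn:\ n\in\mathbb Z^d,\ n^1+\dots+n^d+k\text{ is odd}\}.$$
Let $F^k$ be the finite-dimensional space of $\mathbb Z^d$-periodic functions on $G^k$, and write $\operatorname{osc}w=\max w-\min w$. For $w\in F^k$ and $x\in G^{k+1}$, set
$$Mw(x)=\frac1{2d}\sum_{\omega\in B}w(x+h\omega),\qquad Dw(x)=\Big(\frac{w(x+he_i)-w(x-he_i)}{2h}\Big)_{i=1}^d .$$
Given $v^0\in F^0$, the recursion (1.1) defines $v^k\in F^k$ for all $k\ge0$. We write
$$\varphi_\delta(v^0;c)=v^{2K},\qquad X_\delta=\{w\in F^0:\ |Dw|_\infty\le r\}.$$

The weights $\rho(\omega;\zeta)=\frac1{2d}-\frac\lambda2\,\omega\cdot\zeta$ sum to one and satisfy
$$\sum_{\omega\in B}\rho(\omega;\zeta)\,w(x+h\omega)=Mw(x)-\tau\,\zeta\cdot Dw(x).\tag{2.1}$$
They are nonnegative when $|\zeta|_\infty\le(d\lambda)^{-1}$, and we call such $\zeta$ admissible. A control $\xi$ assigns an admissible velocity $\xi^k(x)$ to each $x\in G^k$. Its walk runs backward in time, with $\gamma^{k-1}=\gamma^k+h\omega$ with probability $\rho(\omega;\xi^k(\gamma^k))$. The action of the walk started at $\gamma^l=x$ is
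$$E\Big[\sum_{k=1}^l\tau L^{(c)}\big(\gamma^k,t_{k-1},\xi^k(\gamma^k)\big)+v^0(\gamma^0)\Big].\tag{2.2}$$

The set $G^k$ consists of $2^{d-1}$ cosets of $2h\mathbb Z^d$. Modulo $\mathbb Z^d$, two points of the same coset are joined by at most $d/(2h)$ steps of the form $2he$, $e\in B$. If $z$ is constant on each coset, then $Dz=0$ and $Mz$ is again constant on each coset. Adding such a $z$ to $v^0$ therefore adds $M^kz$ to $v^k$ and leaves $Dv^k$ unchanged.

### 2.2 Contraction of Lax–Oleinik type operator

By (L3), there is $b\ge0$ such that
$$\ell:=L^{(c)}+b\ge1+|\zeta|\quad\text{for all }c\in P.$$
Then $|L|\le(1+|c|+b)\ell$, so (L4) gives $|\ell_{x^j}|\le a_0\ell$ for some $a_0>0$. Put $a=\exp a_0\ge1$. Since $2h\le1$, integration gives
$$\ell(x+2he,t,\zeta)\le(1+2ah)\,\ell(x,t,\zeta),\qquad e\in B.\tag{2.3}$$
Taking maxima also over $x$, $t$ and $c\in P$, we set
$$m=\max_{|\zeta|_\infty\le1}\ell\ \ge1,\qquad S=\max_{|\zeta|\le8m}|\ell_\zeta|_\infty,\qquad S'=S+12dam,\qquad q=\frac1{4d}.$$
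These constants depend only on $L$ and $P$. From now on we assume
$$(2d\lambda)^{-1}>3m.\tag{2.4}$$

Let $Q=\{\zeta:|\zeta|_\infty\le(2d\lambda)^{-1}\}$, so that $\rho(\omega;\zeta)\ge q$ for $\zeta\in Q$. Define $T_k:F^k\to F^{k+1}$ by
$$\begin{aligned}T_kw(x)&=\min_{\zeta\in Q}\Big\{\tau\ell(x,t_k,\zeta)+\sum_\omega\rho(\omega;\zeta)\,w(x+h\omega)\Big\}\\&=Mw(x)+\tau\min_{\zeta\in Q}\{\ell(x,t_k,\zeta)-\zeta\cdot Dw(x)\}.\end{aligned}\tag{2.5}$$
This map preserves order and commutes with the addition of constants. If $z$ is constant on each coset, then $T_k(w+z)=T_kw+Mz$. From $\ell\ge0$ and the choice $\zeta=0$ we get
$$\min w\le T_kw\le\max w+\tau m.\tag{2.6}$$
Let $T=T_{2K-1}\circ\dots\circ T_0:F^0\to F^0$.

**Lemma 2.1.** *For all $w,\tilde w\in F^0$,*
$$\operatorname{osc}(Tw-T\tilde w)\le(1-q^{2K})\operatorname{osc}(w-\tilde w).$$
*There are a unique number $\kappa$ and a function $V^0\in F^0$, unique up to constants, such that $TV^0=V^0+\kappa$. Moreover, $0\le\kappa\le m$.*

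*Proof.* Let $f\ge\tilde f$ in $F^k$. Using a minimizer for $T_kf(x)$ as a competitor for $T_k\tilde f(x)$, we find
$$(T_kf-T_k\tilde f)(x)\ge q\,(f-\tilde f)(x+h\omega)\quad\text{for every }\omega\in B.$$
Modulo $\mathbb Z^d$, any two points of $G^0$ are joined by an even number of jumps that is at most $d/(2h)\le2K$. By adding back-and-forth jumps, we join them by exactly $2K$ jumps.

We may assume $\min(w-\tilde w)=0$. Iterating the inequality along such paths, and using monotonicity for the upper bound, gives
$$q^{2K}\max(w-\tilde w)\le Tw-T\tilde w\le\max(w-\tilde w).$$
This is the contraction estimate. Banach's theorem on $F^0/\mathbb R$, normed by $\operatorname{osc}$, gives $V^0$ and $\kappa$. The bounds on $\kappa$ follow from (2.6). ∎

### 2.3 Maximum principle for difference quotient

For $w\in F^k$, $x\in G^k$ and $e\in B$, put
$$U_e[w](x)=\frac{w(x+2he)-w(x)}{2h}-2a\,w(x),\qquad U[w]=\max_{x,e}U_e[w](x).$$
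The quotient equals $e\cdot Dw(x+he)$. Hence
$$|Dw|_\infty\le U[w]+2a\max w.\tag{2.7}$$

**Lemma 2.2.** *Let $w\in F^k$ be nonnegative, and let $w'=T_kw-\tau\beta$ with $\beta\le m$. Then*
$$U[w']\le\max\{U[w]-am\tau,\ S'\}.$$

*Proof.* Fix $x\in G^{k+1}$ and $e\in B$. Let $\xi$ be a minimizer in (2.5) at $x$, and put $\ell_*=\ell(x,t_k,\xi)$. Then
$$w'(x)=\tau(\ell_*-\beta)+\sum_\omega\rho(\omega;\xi)\,w(x+h\omega).$$
Using the same $\xi$ at $x+2he$, we get from (2.3)
$$w'(x+2he)-w'(x)\le2ah\tau\ell_*+\sum_\omega\rho(\omega;\xi)\big(w(x+h\omega+2he)-w(x+h\omega)\big).$$
Divide the second relation by $2h$ and subtract $2a$ times the first:
$$U_e[w'](x)\le\sum_\omega\rho(\omega;\xi)\,U_e[w](x+h\omega)+a\tau(2\beta-\ell_*).\tag{2.8}$$

If $\ell_*\ge3m$, the right side is at most $U[w]-am\tau$.

If $\ell_*<3m$, then $|\xi|<3m$, so $\xi$ is interior to $Q$ by (2.4). The first-order condition in (2.5) reads $Dw(x)=\ell_\zeta(x,t_k,\xi)$. Since $w\ge0$,
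$$U_e[w](x-he)\le e\cdot Dw(x)\le S.$$
The point $x-he$ has weight at least $q$ in (2.8). As $S'=S+3am/q$ and $\tau\le1$, we obtain
$$U_e[w'](x)\le(1-q)U[w]+qS+2am\tau\le(1-q)\big(U[w]-am\tau\big)+qS'.$$
This is a convex combination of the two numbers in the claimed bound. ∎

## 3 Weak KAM theory – non-autonomous case

### 3.1 Weak KAM solution on grid

The first sentence of claim 1 below is [14, Theorem 3.1]. There too, $r$ is any number above a threshold determined by $L$ and $P$, but the mesh must in addition satisfy $\lambda\ge\lambda_0>0$ and $h\ll1$.

**Theorem 3.1.** *Assume (L1)–(L4), and let $P$ be compact. There is $r_0=r_0(L,P)$ with the following property. For every $r\ge r_0$ there are $r_1,\lambda_1>0$, depending only on $L,P,r$, such that the following holds for every $\delta$ with $\lambda<\lambda_1$ and every $c\in P$.*

1. *There is exactly one number $\bar H_\delta(c)$ for which*
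$$\varphi_\delta(\bar v^0;c)+\bar H_\delta(c)=\bar v^0$$
*has a solution $\bar v^0\in X_\delta$. The solution is unique up to an additive constant. Let $\bar v^k$ be the time-1-periodic function obtained by solving (1.1) from $\bar v^0$ and adding $t_k\bar H_\delta(c)$. Then $|D\bar v^k|_\infty\le r_0$ for all $k$.*

2. *For every $v^0\in X_\delta$, the solution of (1.1) satisfies $|Dv^k|_\infty\le r_1$ for all $k\ge0$. The difference $v^k+t_k\bar H_\delta(c)-\bar v^k$ converges uniformly to a constant as $k\to\infty$.*

3. *For such a solution, the control $\xi_*^{k+1}(x)=H_p(x,t_k,c+Dv^k(x))$ satisfies $|\xi_*|_\infty\le(2d\lambda_1)^{-1}$. It minimizes (2.2), and the minimum is $v^l(x)$. Every minimizing control agrees with $\xi_*$ at the points the walk can reach.*

*Proof.* Until Step 3 we assume only (2.4).

*Step 1: the periodic solution.* Take $V^0$ and $\kappa$ from Lemma 2.1, and set $V^{k+1}=T_kV^k-\tau\kappa$. This sequence has period $2K$. Extend it to $k\in\mathbb Z$, and add a constant so that its minimum over all $x$ and $k$ is zero.

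Apply Lemma 2.2 at an index where $U[V^{k+1}]$ is largest. It gives $U[V^k]\le S'$ for all $k$, that is,
$$S'+2aV^k(x+2he)\le(1+4ah)\big(S'+2aV^k(x)\big).$$
So on each coset of $G^k$, the values of $S'+2aV^k$ differ by a factor of at most $\exp(2ad)$.

To pass between cosets, note that (2.5) gives $V^{k+1}(x)\ge qV^k(x+h\omega)-\tau m$. Since $\tau+q\le1$,
$$V^k(x+h\omega)+m\le q^{-1}\big(V^{k+1}(x)+m\big).$$
Let $V^j(x_0)=0$. Every coset of $G^{j-d}$ can be reached from $x_0$ in exactly $d$ jumps: jump once in each coordinate whose parity must change, and spend the remaining even number of jumps going back and forth. Thus every coset contains a point where $V^{j-d}\le q^{-d}m$.

These two facts bound $V^{j-d}$ everywhere. By (2.6) and $\kappa\ge0$, the maximum of $V^k$ grows by at most $m$ over one period. Hence there is $C_0=C_0(L,P)\ge1$ such that, using (2.7),
$$0\le V^k\le C_0,\qquad|DV^k|_\infty\le r_0:=S'+2aC_0\qquad\text{for all }k.\tag{3.1}$$

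*Step 2: arbitrary data.* Let $r\ge r_0$ and $v^0\in X_\delta$. On each coset, $v^0$ oscillates by at most $dr$. So we can write $v^0=w^0+z$, where $z$ is constant on each coset and $C_0\le w^0\le C_0+dr$. Set $w^{k+1}=T_kw^k-\tau\kappa$.

The inequalities $V^k\le w^k\le V^k+C_0+dr$ hold for $k=0$, and hence for all $k\ge0$ by monotonicity. In particular $w^k\ge0$. Since $U[w^0]\le r$ and $S'\le r$, Lemma 2.2 gives $U[w^k]\le r$ for all $k$. By (2.7),
$$|Dw^k|_\infty\le r_1:=r+2a(2C_0+dr).$$
The function $T_{k-1}\cdots T_0v^0=w^k+M^kz+\kappa t_k$ has the same gradient as $w^k$.

*Step 3: removal of the restriction.* The number $r_1$ does not depend on $\delta$. Choose $\lambda_1$ so that
$$(2d\lambda_1)^{-1}\ge3m,\qquad(2d\lambda_1)^{-1}\ge|H_p(x,t,c+p)|_\infty\quad\text{for all }x,t,\ c\in P,\ |p|_\infty\le r_1.$$
Let $\lambda<\lambda_1$, so that (2.4) holds. Wherever $|Dw(x)|_\infty\le r_1$, the unconstrained minimizer $H_p(x,t_k,c+Dw(x))$ in (2.5) lies in $Q$. At such points
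$$T_kw(x)=Mw(x)-\tau H(x,t_k,c+Dw(x))+\tau b.\tag{3.2}$$
By Step 2, the solution of (1.1) with $v^0\in X_\delta$ is therefore
$$v^k=T_{k-1}\cdots T_0v^0-bt_k\qquad(k\ge0).$$
In particular, $\varphi_\delta(\cdot\,;c)=T-b$ on $X_\delta$. Since $V^0\in X_\delta$ by (3.1), Lemma 2.1 gives claim 1, with $\bar H_\delta(c)=b-\kappa$ and $\bar v=V$.

The gradient bound in claim 2 is Step 2. Also,
$$v^k+t_k\bar H_\delta(c)-V^k=T_{k-1}\cdots T_0v^0-T_{k-1}\cdots T_0V^0.$$
By monotonicity, the maximum of this function is nonincreasing in $k$ and its minimum is nondecreasing. Its oscillation tends to zero by Lemma 2.1. This proves claim 2.

Finally, (1.1), (2.1) and the definition of $H$ give, for every $\zeta\in\mathbb R^d$,
$$v^{k+1}(x)\le\tau L^{(c)}(x,t_k,\zeta)+\sum_\omega\rho(\omega;\zeta)\,v^k(x+h\omega),\tag{3.3}$$
with equality exactly when $\zeta=\xi_*^{k+1}(x)$. Take expectations along a controlled walk and sum over $k$. This shows that (2.2) is at least $v^l(x)$, with equality exactly when $\xi=\xi_*$ almost surely along the walk. The bound on $\xi_*$ follows from the choice of $\lambda_1$, and it gives every jump positive probability. This proves claim 3. ∎

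The time-reversed scheme of [14], $v^{k-1}=Mv^k+\tau H(\cdot,t_k,c+Dv^k)$, describes maximizing walks and needs no separate proof. The functions $-v^{-k}$ solve (1.1) for the Lagrangian $L(x,-t,-\zeta)$ and the parameter $-c$, and this Lagrangian satisfies (L1)–(L4).

From now on we work under the hypotheses of Theorem 3.1. The letter $C$ denotes constants depending only on $L,P,r$.

### 3.2 Regularization by time-1 map

The proof in [14] rests on the inclusion $\varphi_\delta(X_\delta;c)\subset X_\delta$ [14, Theorems 2.11 and 2.12]. We did not need it, but it too can be proved on the grid. We first compare different cosets.

**Lemma 3.2.** *If $v$ solves (1.1) with $v^0\in X_\delta$, then for all $k\ge0$, $x\in G^{k+1}$ and $\omega,\omega'\in B$,*
$$|v^k(x+h\omega)-v^k(x+h\omega')|\le Ch+\exp(-2k/d)\operatorname{osc}v^0.$$

*Proof.* Let $A_iw(x)=\frac12\big(w(x+he_i)+w(x-he_i)\big)$. Since $|v^k(x\pm he_i)-A_iv^k(x)|\le hr_1$, it suffices to estimate $\theta_k=\max|(A_i-A_j)v^k|$ for $i\ne j$. The operators $A_i$ commute and $M=\frac1d\sum_iA_i$, so
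$$(A_i-A_j)M=\frac1d(A_i^2-A_j^2)+\frac1d\sum_{n\ne i,j}A_n(A_i-A_j).$$
We have $|A_i^2v^k-v^k|\le hr_1$ and $|v^{k+1}-Mv^k|\le C\tau\le Ch$. Hence $\theta_{k+1}\le(1-2/d)\theta_k+Ch$. Now iterate, starting from $\theta_0\le\operatorname{osc}v^0$. ∎

The next proof adapts the classical observation that a minimizer with bounded action must be slow at some time (see [10]).

**Proposition 3.3.** *There is $\varepsilon=\varepsilon(L,P,r)>0$ such that, if also $h/\lambda\le\varepsilon$, then $|D\varphi_\delta(v^0;c)|_\infty\le r_0$ for every $v^0\in X_\delta$.*

*Proof.* After subtracting a function that is constant on each coset, we may assume $\operatorname{osc}v^0\le dr$. For $k\ge K$, the bound in Lemma 3.2 is then $Ch$. Joining points by pairs of jumps shows that $v^k$ is $C$-Lipschitz on $G^k$ for these $k$.

Put $w^k=v^k+bt_k+\mathrm{const}$, with the constant chosen so that $\min w^K=0$. Then $w^{k+1}=T_kw^k$, and $w^k\ge0$ for $k\ge K$. Fix $x\in G^{2K}$ and $e\in B$.

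Choose a zero $y$ of $w^K$ with $|x-y|_\infty\le\frac12$. Under the constant control $2(x-y)\in Q$, the walk from $\gamma^{2K}=x$ satisfies $E\gamma^K=y$ and $E|\gamma^K-y|^2\le Kh^2=h/(2\lambda)$. Therefore, for small $\varepsilon$,
$$w^{2K}(x)\le m/2+C\sqrt{h/\lambda}\le m.$$

Now run the walk from $x$ with the control $\xi_*$, down to $k=K$. Martingales below refer to decreasing $k$. Put $\ell^k=\ell(\gamma^k,t_{k-1},\xi_*^k(\gamma^k))$. The process
$$w^k(\gamma^k)+\tau\sum_{k<j\le2K}\ell^j$$
is a martingale. It starts at $w^{2K}(x)\le m$, and its increments are bounded by $Ch$. Since $w^K\ge0$, Chebyshev's inequality gives
$$\operatorname{Prob}\Big(\tau\sum_{K<j\le2K}\ell^j>2m\Big)\le Ch/\lambda.$$
Call step $k$ *slow* if $\ell^k\le8m$. Outside the event above, at least $K/2$ steps are slow.

Stop the walk just after the first slow step whose jump is $-e$, or at $k=K$ if there is none. Whether a step is slow is known before its jump, and the jump is $-e$ with conditional probability at least $q$. So the probability that there is no such step is at most $Ch/\lambda+(1-q)^{K/2}$. This is at most $1/r_1$ for small $\varepsilon$, because $\tau\le h/\lambda$.

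By (2.8) with $\beta=0$, the process $U_e[w^k](\gamma^k)$ is a submartingale. It never exceeds $r_1$. After a slow step $k$ with jump $-e$, its value is at most $e\cdot Dw^{k-1}(\gamma^k)$. This is at most $S$, because $Dw^{k-1}(\gamma^k)$ is the value of $\ell_\zeta$ at a velocity of norm at most $8m$.

Optional stopping gives $U_e[w^{2K}](x)\le S+1$. By (2.7), $|Dw^{2K}|_\infty\le S+1+2am\le r_0$. ∎

### 3.3 Mather measure

Let $Z$ be the finite set $\{(x,t_k):x\in G^k,\ k\in\mathbb Z\}/\mathbb Z^{d+1}$. Following Mañé [9] and Soga [14], we call a probability measure $\mu$ on $Z\times\{\text{admissible }\zeta\}$ *holonomic* if
$$\int\Big(g(x,t)-\sum_\omega\rho(\omega;\zeta)\,g(x+h\omega,t-\tau)\Big)\,d\mu=0\quad\text{for all }g:Z\to\mathbb R.$$
The measures used in [14] are limits of time averages of the law of $(\gamma^k,t_k,\xi^k(\gamma^k))$. They are holonomic, because the corresponding sums telescope. Let $\xi_*$ now denote the minimizing control of $\bar v$.

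**Theorem 3.4.** *The minimum of $\int L^{(c)}(x,t-\tau,\zeta)\,d\mu$ over holonomic measures is $-\bar H_\delta(c)$. The minimizer is unique, and it is the long-time average of the walk controlled by $\xi_*$. Its support is the graph of $\xi_*$ over all of $Z$.*

*Proof.* By (3.3),
$$\bar v(x,t)-\sum_\omega\rho(\omega;\zeta)\,\bar v(x+h\omega,t-\tau)\le\tau\big(L^{(c)}(x,t-\tau,\zeta)+\bar H_\delta(c)\big),$$
with equality exactly on the graph of $\xi_*$. Integration gives the lower bound, with equality exactly when $\mu$ is carried by this graph.

A measure on the graph is holonomic exactly when its projection to $Z$ is invariant for the walk controlled by $\xi_*$. All jumps of this walk have positive probability, so the paths in the proof of Lemma 2.1 show that it is irreducible on $Z$. It therefore has a unique invariant law, and this law is positive everywhere. Every limit point of its time averages is holonomic and carried by the graph, so it equals the minimizer. ∎

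### 3.4 Hyperbolic scaling limit

There is exactly one constant $A=\bar H(c)$ for which
$$u_t+H(x,t,c+u_x)=A\quad\text{on }\mathbb T^d\times\mathbb T\tag{3.4}$$
has a continuous viscosity solution [5]. The proof below also establishes this fact. With Theorem 3.1 available, the standard arguments of Crandall–Lions [6] and Barles–Souganidis [2] give [14, Theorems 3.9 and 3.10].

**Theorem 3.5.** *For $\lambda<\lambda_1$ and $c\in P$,*
$$|\bar H_\delta(c)-\bar H(c)|\le C\sqrt{h/\lambda}.$$
*If $\delta\to0$ with $0<\lambda_0\le\lambda<\lambda_1$, then the periodic solutions, normalized by $\min\bar v=0$, converge uniformly on the grid along a subsequence to a viscosity solution of (3.4).*

*Proof.* Let $\psi$ be smooth, with $|D\psi(x,t_k)|_\infty\le r_1$. Suppose that $\bar v-\psi$ is at least as large at $(x,t_{k+1})$ as at all the points $(x+h\omega,t_k)$. Monotonicity of $T_k$ and (3.2) give
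$$\frac{\psi(x,t_{k+1})-M\psi(x,t_k)}\tau+H\big(x,t_k,c+D\psi(x,t_k)\big)\le\bar H_\delta(c).\tag{3.5}$$
The reverse inequality holds at a minimum. Note that $r_1\ge r_0+1$ and $|\bar H_\delta(c)|\le b+m$.

*Convergence.* Let $k\to\infty$ in Lemma 3.2 and use periodicity. This gives $|\bar v^k(x+h\omega)-\bar v^k(x+h\omega')|\le Ch$ for all $k$. By (1.1),
$$|\bar v^{k+1}(x)-\bar v^k(x+h\omega)|\le Ch\le C\tau/\lambda_0.$$
So the functions $\bar v$ are uniformly Lipschitz on their space-time grids, and they have uniformly Lipschitz extensions to $\mathbb T^d\times\mathbb T$. Along a subsequence, $\bar v\to u$ uniformly and $\bar H_\delta(c)\to A$.

The limit $u$ is $r_0$-Lipschitz in each space coordinate. If $u-\psi$ has a strict local extremum, then $|\psi_x|_\infty\le r_0$ there, and $\bar v-\psi$ has local extrema on the grid that converge to this point. Since $h^2/\tau\to0$, inequality (3.5) and its reverse pass to the limit. Thus $u$ solves (3.4).

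*Rate.* Let $(u,A)$ be any solution of (3.4). Testing with constants gives $|A|\le C$. We may therefore assume $\sigma:=\sqrt{h/\lambda}\le1$. By periodicity, the function
$$\bar v^{k+1}(x)-u(y,s)-\frac{|x-y|^2+|t_{k+1}-s|^2}{2\sigma}$$
attains its maximum over $k\in\mathbb Z$, $x\in G^{k+1}$ and $(y,s)\in\mathbb R^{d+1}$. At a maximum point, put $p=(x-y)/\sigma$ and $p_0=(t_{k+1}-s)/\sigma$. Comparing $x$ with $x\pm2he_i$ gives $|p|_\infty\le r_0+h/\sigma\le r_1$.

Take $\psi$ to be the quadratic penalty. Then $D\psi=p$, and the first term of (3.5) equals
$$p_0-\frac{\tau}{2\sigma}-\frac{h^2}{2\sigma\tau}\ge p_0-\sigma.$$
So (3.5) and the supersolution property of $u$ give
$$p_0+H(x,t_k,c+p)\le\bar H_\delta(c)+\sigma,\qquad p_0+H(y,s,c+p)\ge A.$$
Together these bound $|p_0|$ by $C$, so $|x-y|+|t_k-s|\le C\sigma$. Subtracting them gives $A-\bar H_\delta(c)\le C\sigma$.

Adding the penalty instead, and minimizing, gives $\bar H_\delta(c)-A\le C\sigma$ in the same way. Letting $\sigma\to0$ also shows that $A$ is unique. ∎

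## 4 Weak KAM theory – autonomous case

When $L$ does not depend on time, uniqueness yields [14, Proposition 4.1 and Theorem 4.2].

**Corollary 4.1.** *In Theorem 3.1, suppose that $L$ is independent of $t$. Then $\bar v^{k+2}=\bar v^k$ for all $k$. For every $v^0\in X_\delta$, the function $v^k+t_k\bar H_\delta(c)$ approaches this stationary solution up to an additive constant.*

*Proof.* The shifted sequence $\bar v^{k+2}$ is also a periodic solution, and $\bar v^2\in X_\delta$ because $|D\bar v^2|_\infty\le r_0$. By uniqueness, $\bar v^{k+2}=\bar v^k+\beta$ for a constant $\beta$. Periodicity gives $K\beta=0$. The convergence is claim 2 of Theorem 3.1. ∎
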